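# A MAXIMUM PRINCIPLE WITH SUBDIFFERENTIALS OF FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove necessary optimality conditions for differential inclusions in which the adjoint relation uses Michel–Penot subdifferentials of a flow over whole time intervals. We assume that the endpoint set has a Boltyanskii cone and that the optimal trajectory belongs to a continuous flow of trajectories which is Lipschitz to first order. The relation can be imposed on all intervals $[t,1]$ at once, with no Lipschitz condition on the right-hand side. For bounded Lipschitz inclusions, convex-valued or not, and flows of Carathéodory selections, one adjoint arc satisfies the Euler–Lagrange inclusion, the maximum principle and the flow relation on any prescribed non-crossing family of intervals. This last statement is false for every family that contains two crossing intervals.

## 1 Introduction

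Consider the problem

$$\text{minimize } l(x(0),x(1))\quad\text{subject to}\quad \dot x\in F(t,x),\quad (x(0),x(1))\in S,\tag{1}$$

over absolutely continuous arcs $x:[0,1]\to\mathbb R^n$, and let $x_*$ be a local solution.

At the end of [11], Ioffe compares two theories of necessary conditions for (1). The subdifferential theory works with explicitly defined objects, but it applies them to the right-hand side. Sussmann's theory differentiates flows, and so it can reject trajectories that the subdifferential conditions accept. Ioffe proposes bringing flows into the subdifferential theory as a way towards uniting the two.

It is easy to guess what the resulting condition should be. If $\Phi_{t,s}$ is a flow of trajectories through $x_*$, then $p(s)$ should be a subgradient of the function $(p(t)|\Phi_{t,s}(\cdot))$ at $x_*(s)$. The usual proofs do not give this. Each needle variation cuts the flow into two pieces, and the chain rule replaces the subdifferential of the flow by the product of the subdifferentials of the pieces. Once variations have been made at all times, every cancellation inside the flow has been lost.

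We show that the guess is correct for intervals that do not cross. Under the assumptions of §2 on the endpoint set and the flow, we prove three results.

- Theorem 1 is a maximum principle with the flow relation, in which $F$ need not be Lipschitz or continuous. It contains Sussmann's principle for differentiable flows. For the endpoint sets considered here, it strictly strengthens Clarke's nonsmooth maximum principle.
- Theorem 2 treats bounded Lipschitz $F$ and flows of Carathéodory selections. It shows that the Euler–Lagrange inclusion and the flow relation hold with the same adjoint arc. Neither convexity nor normality is needed.
- Theorem 3 shows that one pair of crossing intervals can destroy this conclusion, even when the flow over each of them is the identity. Hence no other choice of generalized derivative can remove the restriction.

Section 2 contains the definitions and §3 reviews earlier work. The theorems are proved in §§4–6, and §7 discusses what remains open.

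## 2 Notation and assumptions

We write $(x|y)$ for the inner product, $B(x,\rho)$ for a closed ball and $d(x,Q)$ for the distance to a set. The limiting normal cone is $N(Q,x)$, and $\partial_c$ is Clarke's generalized gradient or Jacobian. The graph of $F(t,\cdot)$ is $\operatorname{Gr}F_t$. We put $e_*=(x_*(0),x_*(1))$. A *tube* is a set $\{(t,x):\|x-x_*(t)\|\le\rho\}$ with $\rho>0$. A *strong* minimum is a local minimum for the uniform norm.

**Subdifferentials.** A map $\varphi$ between Euclidean spaces is *Lipschitz to first order* at $x$ if, for some $L$,

$$\|\varphi(x+a)-\varphi(x+b)\|\le L\|a-b\|+o(\|a\|+\|b\|).$$

This holds if $\varphi$ is Lipschitz near $x$, and also if it is merely differentiable at $x$. For such a map put

$$\varphi^\diamond(x;q,v)=\sup_a\ \limsup_{r\downarrow0}\ r^{-1}\big(q\,\big|\,\varphi(x+ra+rv)-\varphi(x+ra)\big),$$

$$D^\diamond\varphi(x)=\{A:\ (q|Av)\le\varphi^\diamond(x;q,v)\ \text{ for all } q,v\}.$$

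This is a compact convex set of matrices. For scalar $\varphi$ it is the Michel–Penot subdifferential [13], denoted by $\partial^\diamond\varphi(x)$. If $\varphi$ is differentiable at $x$, it consists of the derivative alone. If $\varphi$ is Lipschitz near $x$, then $D^\diamond\varphi(x)^Tq\subset\partial_c(q|\varphi)(x)$.

By the Arzelà–Ascoli argument, every sequence $r\downarrow0$ has a subsequence along which the rescalings $a\mapsto r^{-1}(\varphi(x+ra)-\varphi(x))$ converge uniformly on bounded sets. We call the limit $T$ a *tangent map*. It is $L$-Lipschitz, vanishes at zero and satisfies $(q|T(a+v)-T(a))\le\varphi^\diamond(x;q,v)$. Since $\varphi^\diamond$ is positively homogeneous in $v$,

$$\text{the Jacobians of } T \text{ and of its mollifications belong to } D^\diamond\varphi(x).\tag{2}$$

A compact set $\Gamma$ of matrices is a *container* for $\varphi$ at $x$ if the following holds for every tangent map $T$, every ball and every $\varepsilon>0$. There is a $C^1$ map which, on the ball, is within $\varepsilon$ of $T$ and has Jacobians within $\varepsilon$ of $\Gamma$. By (2), $D^\diamond\varphi(x)$ is a container. So are Warga's derivate containers [22].

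**Assumptions.** The following are in force throughout.

$(\mathbf A_1)$ $l$ is Lipschitz near $e_*$.

$(\mathbf A_2)$ $K$ is a *Boltyanskii cone* to $S$ at $e_*$. That is, $K$ is a closed convex cone, and there is a continuous map $\beta$ from a neighborhood of zero in $K$ into $S$ with $\beta(\kappa)=e_*+\kappa+o(\|\kappa\|)$.

$(\mathbf A_3)$ For $0\le s\le t\le1$ there are maps $\Phi_{t,s}$, defined on a neighborhood of $x_*(s)$ that depends only on $s$, with the following properties:

- $t\mapsto\Phi_{t,s}(x)$ is a trajectory of $F$ on $[s,1]$ starting at $x$, and it equals $x_*$ if $x=x_*(s)$;
- $\Phi_{t,s}(x)$ is continuous in $(t,x)$;
- $\Phi_{t,s}\circ\Phi_{s,s'}=\Phi_{t,s'}$ near $x_*(s')$ whenever $s'\le s\le t$;
- each $\Phi_{t,s}$ is Lipschitz to first order at $x_*(s)$.

We write $K^\circ$ for the polar cone of $K$. If $S$ is a closed convex set or a $C^1$ manifold, its tangent cone satisfies $(\mathbf A_2)$ and $K^\circ=N(S,e_*)$.

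Put $\Lambda_{t,s}=D^\diamond\Phi_{t,s}(x_*(s))$. The *flow relation* on $[s,t]$ is

$$p(s)\in\Lambda_{t,s}^T\,p(t).\tag{3}$$

A time $\tau\in(0,1)$ is *regular* if $\dot x_*(\tau)$ exists and, for every $s<\tau$,

$$\Phi_{\tau,s}(x)-\Phi_{\tau-h,s}(x)=h\dot x_*(\tau)+o\big(h+\|x-x_*(s)\|\big)\quad\text{as } h\downarrow0,\ x\to x_*(s).$$

We call $\Phi$ a *Carathéodory flow* if its trajectories solve $\dot x=f(t,x)$, where $f$ is a selection of $F$ on a tube that is measurable in $t$, continuous in $x$ and bounded by a summable function. Almost every time is then regular. Indeed, it suffices that $\tau$ be a Lebesgue point of $\dot x_*$ and of the functions $\sup\{\|f(t,x)-\dot x_*(t)\|:\|x-x_*(t)\|\le1/m\}$, and that their values at $\tau$ tend to zero as $m\to\infty$.

A *lower semicontinuous part* of $F$ is a mapping $F_0\subset F$, defined on a tube, with nonempty closed values. It must be Lebesgue–Borel measurable in $(t,x)$, lower semicontinuous in $x$ and bounded by a summable function.

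**Families of intervals.** All intervals are closed subintervals of $[0,1]$ of positive length. Intervals $[s,t]$ and $[s',t']$ *cross* if $s<s'<t<t'$. A family $\mathcal I$ is *non-crossing* if no two of its members cross. It is *rooted* if every $[t,1]$ is a union of finitely many members placed end to end. The family of all intervals $[t,1]$ has both properties.

## 3 Adjoint conditions: a brief overview

The conditions on a multiplier $\lambda\ge0$ and an adjoint function $p$ that concern us are:

(a) *nontriviality:* $\lambda+\|p(1)\|=1$;

(b) *transversality:* $(p(0),-p(1))\in\lambda\partial_c l(e_*)+K^\circ$;

(c) *the maximum principle:* $(p(t)|v)\le(p(t)|\dot x_*(t))$ for all $v\in F(t,x_*(t))$, a.e.;

(d) *the Euler–Lagrange inclusion:*
$$\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in N(\operatorname{Gr}F_t,(x_*(t),\dot x_*(t)))\}\quad\text{a.e.}$$

For Lipschitz-type $F$, the subdifferential theory gives (a), (c) and (d), with a transversality condition written in terms of limiting subgradients and normals [5, 10]. For the Hamiltonian questions of [11], see [5, 21]. If $x_*$ is a trajectory of a Lipschitz selection $f$, there are also maximum principles [4, 12] with Clarke's adjoint inclusion

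$$-\dot p(t)\in\partial_cf(t,x_*(t))^Tp(t)\quad\text{a.e.}\tag{4}$$

Pang [14] studies coderivatives of reachable maps by means of the right-hand side.

Sussmann's principles [16–19] allow non-Lipschitz right-hand sides. In the formulations known to us, the generalized differentials of the flow are either generated by a variational inclusion or required to be closed under composition. Accordingly, we call a family of containers $\Gamma_{t,s}$ for $\Phi_{t,s}$ at $x_*(s)$ *multiplicative* if $\Gamma_{t,s}\Gamma_{s,s'}\subset\Gamma_{t,s'}$. Its adjoint condition is

$$p(s)\in\Gamma_{t,s}^T\,p(t)\quad\text{for all } s<t.\tag{5}$$

The sets $\Lambda_{t,s}$ are not multiplicative in general. We shall see in §6 that (3) can reject a trajectory that (5) accepts for every multiplicative family.

Several of our tools come from earlier work. The use of Brouwer's theorem to absorb errors of order $o(r)$ follows Halkin [8], and smooth approximation follows Warga [22]. Ioffe [9] proved a multiplier rule with Michel–Penot subdifferentials in mathematical programming. Clarke and Vinter [6] forced an extra relation on the adjoint arc by adding fictitious perturbations to the dynamics. Their perturbations preserve optimality. Ours need not, and we remove them by a fixed point argument.

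## 4 The maximum principle for flows

**Theorem 1.** *Assume $(\mathbf A_1)$–$(\mathbf A_3)$. Let $x_*$ be a strong minimum in (1); if $\Phi$ is a Carathéodory flow, a $W^{1,1}$-local minimum suffices. Let $\mathcal I$ be a non-crossing family, and suppose that either*

*(i) $\mathcal I$ is rooted, or*

*(ii) a multiplicative family of containers $\Gamma_{t,s}$ is given.*

*Then there are $\lambda\ge0$ and a function $p:[0,1]\to\mathbb R^n$ with the following properties:*

- *(a) holds, and (b) holds with $\partial^\diamond l$ in place of $\partial_cl$;*
- *the flow relation (3) holds on every interval of $\mathcal I$;*
- *for every lower semicontinuous part $F_0$ of $F$ and almost every regular $t$,*
$$(p(t)|v)\le(p(t)|\dot x_*(t))\quad\text{for all } v\in F_0(t,x_*(t));$$
- *in case (ii), (5) holds.*

If $\Phi$ is a Carathéodory flow and $F$ is a lower semicontinuous part of itself, the third property is (c). In case (i) we do not claim that $p$ is measurable.

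Take $\mathcal I$ to be the family of all $[t,1]$. If the flow is differentiable along $x_*$, we obtain Sussmann's formula $p(t)=D\Phi_{1,t}(x_*(t))^Tp(1)$. This covers the example discussed in [11], with dynamics $\dot x=u+x^2\sin(1/|x|)$ and cost $\int e^tu\,dt$. There (3) makes $p$ constant, whereas the maximum principle at the interior control $u=0$ requires $p=\lambda e^t$.

Now let $\Phi$ be the flow of a selection $f$ that is Lipschitz in $x$ with a summable constant. Let $\Gamma_{t,s}$ consist of the transition matrices of the equations $\dot M=A(\tau)M$ with measurable $A(\tau)\in\partial_cf(\tau,x_*(\tau))$. This is a multiplicative family of containers, as one sees by mollifying $f$. Condition (5) says that $p$ agrees on each finite set with a solution of (4) ending at $p(1)$. These solutions form a compact set, so $p$ itself solves (4). Thus Clarke's adjoint arc can be chosen to satisfy (3) on $\mathcal I$ as well.

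We need three lemmas. The first is a standard pseudo-gradient argument (compare [3]), stated with a parameter.

**Lemma 1.** *Let $H$ be a Hilbert space, $Q\subset H$ a closed convex cone, $P$ a metric space and $c,R>0$. Let $J(z,\pi)\ge0$ be continuous on $\{\|z\|<R\}\times P$ and Lipschitz in $z$, uniformly in $\pi$. Suppose that whenever $J(z,\pi)>0$ there is $v\in Q$ with $\|v\|\le1$ and*

$$\limsup_{(z',\pi')\to(z,\pi),\ h\downarrow0}\frac{J(z'+hv,\pi')-J(z',\pi')}{h}<-c.\tag{6}$$

*Then there is a continuous map $\Theta$, defined where $\|z\|+J(z,\pi)/c<R$, such that*

$$J(\Theta(z,\pi),\pi)=0,\qquad\Theta(z,\pi)-z\in Q,\qquad\|\Theta(z,\pi)-z\|\le J(z,\pi)/c.$$

**Proof.** For fixed $v$, inequality (6) persists on a neighborhood. Clarke's directional derivative in $z$ is sublinear in the direction. Hence a locally Lipschitz partition of unity gives a locally Lipschitz field $V(z,\pi)\in Q$ on $\{J>0\}$, with $\|V\|\le1$, along which this derivative is at most $-c$.

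Solve $\dot z=c^{-1}JV$ with $\pi$ fixed, and let $J_0$ be the initial value of $J$. Along the solution, $-CJ\le\dot J\le-J$ for a constant $C$. So $J$ does not vanish in finite time and the path has length at most $J_0/c$. The solution therefore exists for all $t\ge0$ and converges to a point $\Theta$ with $\|z(t)-\Theta\|\le e^{-t}J_0/c$. This estimate gives continuity where $J>0$. Put $\Theta=z$ where $J=0$. The length bound gives continuity there too. ∎

**Jumps.** Fix nodes $0=t_0<\dots<t_N=1$ and a finite non-crossing family $\mathcal I$ with endpoints among the nodes. Choose a sequence $r\downarrow0$ along which the rescalings of the maps $\Phi_{t_i,t_{i-1}}$ and of $l$ converge to tangent maps $T_i$ and $l_0$. From now on $r$ is taken from this sequence. For $I=[t_a,t_b]$ put

$$\Lambda_I=\Lambda_{t_b,t_a},\qquad T_I=T_b\circ\dots\circ T_{a+1}.$$

Then $T_I$ is a tangent map of $\Phi_{t_b,t_a}$.

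Attach to each $I\in\mathcal I$ a vector $\delta_I\in\mathbb R^n$ and a matrix $A_I\in\Lambda_I$. Write $\delta=(\delta_I)\in D=(\mathbb R^n)^{\mathcal I}$ and $A=(A_I)\in\mathcal A=\prod_I\Lambda_I$. We shall subtract $\delta_I$ from the state at the beginning of $I$ and add $A_I\delta_I$ at its end. The total jump at $t_i$ is

$$\Delta_i=\sum_{I\text{ ends at }t_i}A_I\delta_I-\sum_{I\text{ begins at }t_i}\delta_I.$$

For any function $p$ on the nodes,

$$-\sum_i(p(t_i)|\Delta_i)=\sum_{I=[s,t]\in\mathcal I}\big(p(s)-A_I^Tp(t)\,\big|\,\delta_I\big).\tag{7}$$

So a multiplier for the system with jumps satisfies the flow relations. The next lemma shows that the jumps alone can be made to have almost no effect on the endpoint. It is the only place where the non-crossing property is used.

**Lemma 2.** *For every $\varepsilon>0$ there is a continuous map $A(\cdot):D\to\mathcal A$ such that, for every $\delta$ and for $A=A(\delta)$, the recursion*

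$$\zeta_0=\Delta_0,\qquad\zeta_i=T_i(\zeta_{i-1})+\Delta_i$$

*gives $\|\zeta_N\|\le\varepsilon$.*

**Proof.** Perform the jumps at each node one at a time. First close the intervals that end there, shortest first. Then open the intervals that begin there, longest first. Because no two intervals cross, any interval opened while $I$ is open is closed before $I$. Thus the openings and closings are nested like brackets.

Consider first a modified process. Let $x_I$ be the state just before $I$ is opened. On closing $I$, add

$$e_I=T_I(x_I)-T_I(x_I-\delta_I)$$

instead of $A_I\delta_I$. Each $x_I$ is determined by earlier operations and is continuous in $\delta$.

We claim that the operations from the opening of $I$ to its closing take $x_I$ to $T_I(x_I)$. By induction, the brackets inside $I$ act as if their jumps were absent. So the state just before $I$ is closed is $T_I(x_I-\delta_I)$, and adding $e_I$ proves the claim. The modified process therefore ends at $T_N\circ\dots\circ T_1(0)=0$.

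Now let $\tilde T_I$ be a mollification of $T_I$ and put

$$A_I(\delta)=\int_0^1D\tilde T_I(x_I-\theta\delta_I)\,d\theta .$$

This matrix is continuous in $\delta$ and belongs to $\Lambda_I$ by (2). Moreover $\|A_I(\delta)\delta_I-e_I\|\le2\sup\|\tilde T_I-T_I\|$, which can be made as small as we wish. The final state is a Lipschitz function of the jumps, so the lemma follows. ∎

**Needles.** Let $\mathcal X_\rho$ be the closed ball of radius $\rho$ about $x_*$ in $C([0,1];\mathbb R^n)$. Call $v$ a *needle velocity* at $\tau$ if for every $\eta>0$ there are $\rho>0$, a summable function $b$ and a continuous map $\gamma:\mathcal X_\rho\to L^1$ such that

$$\gamma(x)(t)\in F(t,x(t)),\quad\|\gamma(x)(t)-v\|\le b(t)\ \text{ a.e.},\qquad\limsup_{h\downarrow0}\frac1h\int_{\tau-h}^\tau b\,dt\le\eta.\tag{8}$$

**Lemma 3.** *If $F_0$ is a lower semicontinuous part of $F$, then for almost every $\tau$ a dense subset of $F_0(\tau,x_*(\tau))$ consists of needle velocities at $\tau$.*

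**Proof.** Let $v_j(\cdot)$ be measurable selections of $F_0(t,x_*(t))$ whose values are dense in that set. For large $m$ put

$$\omega_{jm}(t)=\frac1m+\sup_{\|x-x_*(t)\|\le1/m}d(v_j(t),F_0(t,x)).$$

These functions are measurable by the projection theorem, and they are summable. By lower semicontinuity they tend to zero as $m\to\infty$. On the tube of radius $1/m$ define

$$F_{jm}(t,x)=\operatorname{cl}\{y\in F_0(t,x):\|y-v_j(t)\|<\omega_{jm}(t)\}.$$

This mapping is measurable, has nonempty values and is lower semicontinuous in $x$.

Assign to each $x\in\mathcal X_{1/m}$ the set of summable selections of $F_{jm}(t,x(t))$. By dominated convergence, this assignment is lower semicontinuous. Its values are nonempty, closed and decomposable, that is, stable under splicing on measurable sets. By the Bressan–Colombo theorem [2], every such mapping from a separable metric space into $L^1$ has a continuous selection $\gamma$.

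Let $\tau$ be a Lebesgue point of all $v_j$ and $\omega_{jm}$. Then (8) holds with $v=v_j(\tau)$, $b=\|v_j(\cdot)-v\|+\omega_{jm}$ and $\eta=\omega_{jm}(\tau)$. Let $m\to\infty$. ∎

**Proof of Theorem 1.**

*Step 1: reduction to finitely many conditions.* By Lemma 3, the maximum condition follows from the inequalities $(p(\tau)|v-\dot x_*(\tau))\le0$, where $\tau$ is regular and $v$ is a needle velocity at $\tau$. Each of these inequalities, and each other condition in the theorem, is closed and involves finitely many values of $p$.

For each $t$, finitely many of the conditions imply a bound $\|p(t)\|\le C_t$. In case (i), use (a) and (3) along a fixed chain of intervals from $t$ to $1$. In case (ii), use (a) and (5) on $[t,1]$. Given finitely many conditions, we can add those that bound the values involved, and set all other values of $p$ equal to zero. By compactness of $[0,1]\times\prod_tB(0,C_t)$, it therefore suffices to satisfy every finite set of conditions.

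Suppose that some finite set cannot be satisfied. We may take $\mathcal I$ finite and let the nodes $t_i$ include all the times involved. Let $(\tau_j,v_j)$, $1\le j\le m$, be the needle data involved. Put $\Gamma_i=\Lambda_{t_i,t_{i-1}}$ in case (i) and $\Gamma_i=\Gamma_{t_i,t_{i-1}}$ in case (ii).

*Step 2: the tangent system with jumps.* Let

$$u=(\xi,\alpha,\kappa,\sigma)\in U=\mathbb R^n\times\mathbb R_+^m\times K\times\mathbb R_+,\qquad Q=U\times D.$$

Put $w_i=\sum_{\tau_j=t_i}\alpha_j(v_j-\dot x_*(t_i))$ and define

$$\zeta_0=\xi+\Delta_0,\qquad\zeta_i=T_i(\zeta_{i-1})+w_i+\Delta_i,$$

$$E(u,\delta,A)=\big(l_0(\xi,\zeta_N)+\sigma,\ (\xi,\zeta_N)-\kappa\big)\in\mathbb R^{1+2n}.$$

These formulas make sense for $u\notin U$ as well. When $\delta=0$, the value does not depend on $A$, and we write $E(u,0)$.

Let $\mathcal L$ be any linear map of $(u,\delta)$ obtained from $E(\cdot,\cdot,A)$ by replacing each $T_i$ with a matrix $M_i\in\Gamma_i$ and $l_0$ with some $g\in\partial^\diamond l(e_*)$. We claim that no nonzero $e=(\lambda,\mu)$ satisfies $(e|\mathcal Lz)\ge0$ for all $z\in Q$.

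Suppose that there is one. Define $(q,-p(1))=\lambda g+\mu$ and $p(t_{i-1})=M_i^Tp(t_i)$. Then

$$(e|\mathcal L(u,\delta))=(q-p(0)|\xi)-\sum_i(p(t_i)|w_i+\Delta_i)+\lambda\sigma-(\mu|\kappa).$$

Nonnegativity on $Q$ gives $q=p(0)$, $\lambda\ge0$, $\mu\in K^\circ$ and the needle inequalities. By (7), it also gives (3) on $\mathcal I$. In case (ii), multiplicativity gives (5) on the nodes. If $\lambda=0$ and $p(1)=0$, then $p(0)=0$, so $\mu=0$ and $e=0$. Thus we can normalize to obtain (a), and all our finitely many conditions hold. This contradiction proves the claim.

The number $\min\{(e|\mathcal Lz):z\in Q,\ \|z\|\le1\}$ is continuous in $(e,M_i,g,A)$. By compactness there is $c>0$ such that it is less than $-c$ for all unit vectors $e$ and all $A\in\mathcal A$. This remains true when $M_i$ and $g$ are only sufficiently close to $\Gamma_i$ and $\partial^\diamond l(e_*)$.

Put $R=7/c$. For $\|(u,\delta)\|\le R$, the states $\zeta_i$ stay in a bounded set. Replace $T_i$ and $l_0$ by sufficiently accurate $C^1$ approximations from the definition of a container. We obtain a map $\tilde E$ with $\|\tilde E-E\|\le1/2$ on this ball, for which

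$$J(z,\pi)=\|\tilde E(z,A)-y\|,\qquad z=(u,\delta),\quad\pi=(A,y),$$

satisfies the hypotheses of Lemma 1.

By Lemma 2, choose $A(\cdot)$ so that $\|E(0,\delta,A(\delta))\|\le1/2$ for all $\delta$. Put

$$y_0=(-1,0)\in\mathbb R^{1+2n},\qquad Z=\{(\delta,y):\|\delta\|\le3/c,\ \|y-y_0\|\le1\}.$$

For $(\delta,y)\in Z$, apply Lemma 1 at $z=(0,\delta)$ and $\pi=(A(\delta),y)$, where $J\le3$. We obtain continuous functions $u^1\in U$ and $\delta^1\in D$ on $Z$ with

$$\tilde E(u^1,\delta^1,A(\delta))=y,\qquad\|u^1\|\le3/c,\qquad\|\delta^1-\delta\|\le3/c.\tag{9}$$

*Step 3: arcs of the original system.* Fix $\eta\in(0,1)$. Choose maps $\gamma_j$ satisfying (8) for $(\tau_j,v_j)$, with a common $\rho$. For $u\in U$ with $\|u\|\le3/c$, for $\bar x\in\mathcal X_\rho$ and for small $r$, define a continuous arc $X=X_r(u,\bar x)$ as follows.

It starts at $x_*(0)+r\xi$. On $[t_{i-1},t_i]$ it follows the flow $\Phi_{\cdot,t_{i-1}}$ until time $t_i-r\sum_{\tau_j=t_i}\alpha_j$. It then has velocities $\gamma_j(\bar x)$, for those $j$ with $\tau_j=t_i$, on consecutive intervals of lengths $r\alpha_j$.

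Put $\zeta_i^r=r^{-1}(X(t_i)-x_*(t_i))$. Regularity of the $\tau_j$, the bounds (8) and convergence of the rescaled flows give, by induction on $i$,

$$\|\zeta_i^r-T_i(\zeta_{i-1}^r)-w_i\|\le C\eta+o(1)\quad\text{as } r\to0.$$

This is uniform in $(u,\bar x)$, and $C$ does not depend on $\eta$. Also, $X\to x_*$ in the uniform norm, uniformly in $(u,\bar x)$. Define

$$E_r(u,\bar x)=\left(\frac{l(X(0),X(1))-l(e_*)}r+\sigma,\ \frac{(X(0),X(1))-\beta(r\kappa)}r\right).$$

Choose $\eta$ small. Then for all sufficiently small $r$ we have $X\in\mathcal X_\rho$ and $\|E_r(u,\bar x)-E(u,0)\|\le1/2$.

For fixed $r$, the map $X_r$ is continuous. Its range is equicontinuous, since the flow is uniformly continuous on compact sets and the needle velocities have summable bounds.

*Step 4: removal of the jumps.* By (9) and Step 3, the map

$$(\delta,y,\bar x)\longmapsto\big(\delta-\delta^1,\ \ y_0+\tilde E(u^1,0)-E_r(u^1,\bar x),\ \ X_r(u^1,\bar x)\big)$$

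takes $Z\times\mathcal X_\rho$ continuously into a relatively compact subset of itself. Schauder's theorem gives a fixed point.

At the fixed point, the first component gives $\delta^1=0$. Hence $\tilde E(u^1,0)=y$ by (9), and the second component gives $E_r(u^1,\bar x)=y_0$. The third component shows that $\bar x$ is a trajectory of $F$. Thus $\bar x$ has its endpoints in $S$ and cost at most $l(e_*)-r$.

As $r\to0$, these trajectories converge uniformly to $x_*$. For a Carathéodory flow they converge in $W^{1,1}$ as well, by dominated convergence and because the needles have total length $O(r)$. This contradicts optimality. ∎

## 5 One adjoint arc for both theories

We now add the classical assumption on $F$.

$(\mathbf A_4)$ On a tube, $F$ has nonempty closed values and is measurable in $t$. For a summable function $k$, we have $F(t,x)\subset B(0,k(t))$, and $F(t,\cdot)$ is $k(t)$-Lipschitz in the Hausdorff metric.

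**Theorem 2.** *Assume $(\mathbf A_1)$–$(\mathbf A_4)$, and let $\Phi$ be a Carathéodory flow. Let $x_*$ be a $W^{1,1}$-local minimum in (1). Then for every non-crossing family $\mathcal I$ there are $\lambda\ge0$ and $p\in W^{1,1}$ that satisfy (a)–(d) and the flow relation (3) on every interval of $\mathcal I$.*

The selection that generates $\Phi$ need not be Lipschitz.

We begin with some normalizations. After a translation, $x_*\equiv0$ and $l(0,0)=0$. We may assume $k\ge1$ and take $\int_0^tk/\int_0^1k$ as the new time. This preserves all the assertions and makes $k$ constant. We extend $F$ outside the tube by radial projection.

For $y\in\mathbb R^n$ put $\hat y=(y,\|y\|^2)$, and define

$$\hat F(t,x)=\operatorname{conv}\{\hat y:y\in F(t,x)\},\qquad G_t(x,v)=\tfrac12d(v,\hat F(t,x))^2,$$

$$\mathcal N_t(p)=\operatorname{conv}\{w:(w,p)\in N(\operatorname{Gr}F_t,(0,0))\}.$$

We split vectors in $\mathbb R^{n+1}$ as $v=(v',v'')$ with $v'\in\mathbb R^n$. The mapping $\hat F$ is bounded and Lipschitz in $x$. Every limiting normal $(w,p)$ to $\operatorname{Gr}F_t$ satisfies $\|w\|\le k\|p\|$. Hence $\mathcal N_t$ has a closed graph and compact convex values, possibly empty.

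**Lemma 4.** *There is a constant $C$ such that the following holds for almost every $t$.*

*Every $(a,b)\in\partial_cG_t(x,v)$ satisfies $\|b\|=d(v,\hat F(t,x))$ and $\|a\|\le C\|b\|$.*

*Suppose that $(x_\nu,v_\nu)\to0$, that $(a_\nu,b_\nu)\in\theta_\nu\partial_cG_t(x_\nu,v_\nu)$ with $\theta_\nu>0$, and that $b_\nu\to(p,0)$. Then $(p|y)\le0$ for all $y\in F(t,0)$, and every cluster point of $(a_\nu)$ belongs to $\mathcal N_t(p)$.*

**Proof.** The projection $P(x,v)$ of $v$ onto $\hat F(t,x)$ is continuous in $(x,v)$, and $\nabla_vG_t=v-P$. So every element of $\partial_cG_t(x,v)$ has second component $v-P(x,v)$. The bound on $a$ follows from the Lipschitz property of $\hat F$. The vector $b_\nu$ is normal to the convex set $\hat F(t,x_\nu)$ at $P(x_\nu,v_\nu)$, and this point tends to zero. Passing to the limit gives $(p|y)\le0$ on $F(t,0)$.

Every generalized gradient is a convex combination of a bounded number of limits of gradients. Since $\nabla_vG_t$ is continuous and $\mathcal N_t(p)$ is convex, it suffices to treat the case $(a_\nu,b_\nu)=\theta_\nu\nabla G_t(x_\nu,v_\nu)$.

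Write $P(x_\nu,v_\nu)=\sum_j\alpha_j\hat y_j$, a convex combination of at most $n+2$ terms with $\alpha_j>0$ and $y_j\in F(t,x_\nu)$. The function

$$(x,(z_j))\longmapsto\tfrac12\Big\|v_\nu-\sum_j\alpha_j\hat z_j\Big\|^2-G_t(x,v_\nu)$$

is nonnegative when $z_j\in F(t,x)$ for all $j$. It vanishes and is differentiable at $(x_\nu,(y_j))$. Its negative gradient there is therefore normal to the intersection of the sets $\{(x,z_j)\in\operatorname{Gr}F_t\}$.

By [15, Theorem 6.42], a normal to an intersection of closed sets is a sum of limiting normals to these sets, provided no nontrivial such sum vanishes. That condition holds here because of the bound $\|w\|\le k\|p\|$ for normals. Hence

$$a_\nu=\sum_j\alpha_jw_j,\qquad(w_j,\ b_\nu'+2b_\nu''y_j)\in N(\operatorname{Gr}F_t,(x_\nu,y_j)).$$

The $w_j$ are bounded, so we may assume that all $\alpha_j$ and $w_j$ converge as $\nu\to\infty$. The last coordinate of $P(x_\nu,v_\nu)$ is $\sum\alpha_j\|y_j\|^2$, and it tends to zero. Thus $y_j\to0$ whenever $\lim\alpha_j>0$. For these $j$, the pair $(\lim w_j,p)$ is a limiting normal at $(0,0)$. ∎

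**Proof of Theorem 2.** The pairs $(\lambda,p)$ satisfying (a)–(d) form a compact subset of $\mathbb R\times C([0,1];\mathbb R^n)$. Indeed, $\|\dot p\|\le k\|p\|$, and (d) is closed by Mazur's theorem. Each relation (3) is also closed. So we may take $\mathcal I$ finite and use the nodes and jumps of §4. Suppose that the required pair does not exist.

*Step 1: a penalty function.* Let

$$z=(\xi,v,\kappa,\sigma,\delta)\in H=\mathbb R^n\times L^2([0,1];\mathbb R^{n+1})\times\mathbb R^{2n}\times\mathbb R\times D,$$

and let $Q$ be the cone defined by $\kappa\in K$ and $\sigma\ge0$. For $\pi=(A,y)\in\mathcal A\times\mathbb R^{1+2n}$ put

$$x(t)=\xi+\int_0^tv'\,ds+\sum_{t_i\le t}\Delta_i,\tag{10}$$

$$E(z,A)=\big(l(\xi,x(1))+\sigma,\ (\xi,x(1))-\kappa\big),$$

$$J(z,\pi)^2=2\int_0^1G_t(x(t),v(t))\,dt+\|E(z,A)-y\|^2.$$

Near $z=0$, the function $J$ is continuous and uniformly Lipschitz in $z$. We claim that it satisfies the hypotheses of Lemma 1 for some $R,c>0$.

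Suppose that $J(z,\pi)>0$. Let $\bar z$ be a direction, and let $\bar x$ be the arc associated with it by (10). By Fatou's lemma, the chain rule and measurable selection, the upper limit in (6) is at most the maximum of

$$\int_0^1\big[(a|\bar x)+(b|\bar v)\big]dt+\big(\lambda g+\mu\,\big|\,(\bar\xi,\bar x(1))\big)+\lambda\bar\sigma-(\mu|\bar\kappa).\tag{11}$$

Here $(\lambda,\mu)=(E-y)/J$. The maximum is taken over $g\in\partial_cl(\xi,x(1))$ and measurable $(a,b)$ with $(a(t),b(t))\in J^{-1}\partial_cG_t(x(t),v(t))$. Fatou's lemma applies because the gradients of $G_t$ grow at most linearly, and a convergent sequence in $L^2$ has a dominated subsequence. By Lemma 4,

$$\|b\|_{L^2}^2+\|(\lambda,\mu)\|^2=1,\qquad\|a(t)\|\le C\|b(t)\|.\tag{12}$$

The functionals (11) thus form a weakly compact convex set.

Define $(q,-p(1))=\lambda g+\mu$ and $p(t)=p(1)-\int_t^1a\,ds$. Integration by parts and (7) turn (11) into

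$$(q-p(0)|\bar\xi)+\int_0^1(b-(p,0)|\bar v)\,dt+\sum_{I=[s,t]}\big(p(s)-A_I^Tp(t)\big|\bar\delta_I\big)+\lambda\bar\sigma-(\mu|\bar\kappa).\tag{13}$$

If the claim is false, it fails for $R=c=1/\nu$ and every large $\nu$. By the minimax theorem, there are then $z_\nu\to0$, parameters $\pi_\nu$ and functionals (13) that are at least $-1/\nu$ on the unit ball of $Q$. In particular, $q_\nu-p_\nu(0)\to0$ and $b_\nu-(p_\nu,0)\to0$ in $L^2$.

By (12), we can pass to a subsequence along which $p_\nu\to p$ uniformly, $a_\nu\to\dot p$ weakly in $L^2$, and $\lambda_\nu$, $\mu_\nu$, $g_\nu$, $A_\nu$ converge. We may also assume that $(x_\nu,v_\nu)\to0$ and $b_\nu\to(p,0)$ almost everywhere.

In the limit, (13) gives $\lambda\ge0$, (b) and the flow relations. Lemma 4 gives (c) and, together with Mazur's theorem, (d). Finally, suppose that $\lambda=0$ and $p(1)=0$. Then $p\equiv0$ by Gronwall's inequality, so $\mu=0$, contrary to (12). After normalization we have the pair that we assumed not to exist. This proves the claim.

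*Step 2: starting points supplied by the flow.* Define $y_0$ and $Z$ as in §4, using the present $c$. Take $A(\cdot)$ from Lemma 2. For $\|\delta\|\le3/c$, let $x^0$ be the arc that starts from zero, makes the jumps $r\Delta_i$ determined by $(\delta,A(\delta))$, and follows $\Phi$ between the nodes. Put

$$z^0=\big(0,\ (\dot x^0,\|\dot x^0\|^2),\ 0,\ 0,\ r\delta\big).$$

Since $\Phi$ is a Carathéodory flow, $z^0$ is continuous in $\delta$ and tends to zero in $H$ as $r\to0$, uniformly in $\delta$.

The integral term in $J$ vanishes at $z^0$. Also, $x^0(1)/r$ converges uniformly to the state $\zeta_N$ of Lemma 2. Choosing $\varepsilon$ small in that lemma, we have $\|E(z^0,A(\delta))\|\le r$ for small $r$.

For $(\delta,y)\in Z$, apply Lemma 1 at $z^0$ with $\pi=(A(\delta),ry)$, where $J\le3r$. We obtain a continuous function $z^1=(\xi,v,\kappa,\sigma,\delta^1)\in Q$ on $Z$. With $x$ the corresponding arc (10),

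$$v(t)\in\hat F(t,x(t))\ \text{ a.e.},\qquad E(z^1,A(\delta))=ry,\qquad\|z^1-z^0\|\le3r/c.\tag{14}$$

*Step 3: removal of the convex hull and of the jumps.* We use the continuous relaxation theorem of Fryszkowski and Rzeżuchowski [7] in the following form. Let a mapping satisfy the conditions in $(\mathbf A_4)$ on the whole state space. Let a family of trajectories of its convexification depend continuously, in $W^{1,1}$, on a parameter in a compact metric space. Then this family can be approximated uniformly by a continuous family of trajectories of the mapping itself, with the same initial points.

Apply this to the mapping $\{\hat y:y\in F(t,x+\sum_{t_i\le t}\Delta_i)\}$, treating the $\Delta_i$ as additional constant state variables. For any $\eta>0$ we obtain arcs $\tilde x$ that depend continuously on $(\delta,y)\in Z$. They have the same initial value $\xi$ and the same jumps as $x$, solve the original inclusion between the nodes, and satisfy

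$$\|\tilde x-x\|_\infty\le\eta r,\qquad\int_0^1\|\dot{\tilde x}\|^2dt\le\int_0^1v''\,dt+\eta r.\tag{15}$$

Put

$$E_r=r^{-1}\big(l(\xi,\tilde x(1))+\sigma,\ (\xi,\tilde x(1))-\beta(\kappa)\big).$$

Since $\|\kappa\|\le3r/c$, we have $\|E_r-y\|\le1$ for small $\eta$ and $r$. Hence

$$(\delta,y)\longmapsto(\delta-\delta^1/r,\ \ y_0+y-E_r)$$

maps $Z$ continuously into itself. At a Brouwer fixed point, $\delta^1=0$ and $E_r=y_0$. The arc $\tilde x$ then has no jumps, is admissible and has cost at most $-r$. By (14) and (15), it tends to zero in $W^{1,1}$ as $r\to0$. This contradicts optimality. ∎

## 6 Strictness and sharpness

One construction shows both that the flow relation gives new information and that crossing must be excluded.

Let $s_1<\dots<s_m$ be points of $[0,1]$, and choose disjoint intervals $W_i\ni s_i$. Let $a(t)$ be constant on the gap between $W_i$ and $W_{i+1}$, with integral $a_i$ there, and zero elsewhere. The state is $(y,z_1,\dots,z_m,w)$, and the dynamics are

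$$\dot y=u\sum_ib_i\mathbf 1_{W_i},\qquad\dot z_i=u\mathbf 1_{W_i},\qquad\dot w=a(t)|y|,\qquad|u|\le1.\tag{16}$$

The initial state is zero. We impose $z_1(1)=\dots=z_m(1)$ and minimize $w(1)-\gamma z_1(1)$. Take $x_*=0$, and let $\Phi$ be the flow of $u=0$. It adds $|y|\int_s^ta$ to $w$ and fixes the other coordinates. Assumptions $(\mathbf A_1)$–$(\mathbf A_4)$ hold with $K=S$.

Write $p=(p_y,q_1,\dots,q_m,p_w)$. Together with (c), either of (d) and (4) says precisely that $q_i$ and $p_w$ are constant, that $|\dot p_y|\le|p_wa|$, and that $q_i=-b_ip_y(s_i)$. Condition (b) says that $p_y(1)=0$, $p_w=-\lambda$ and $\sum q_i=\lambda\gamma$. If $\lambda=0$, then $p\equiv0$. So we may rescale to $\lambda=1$, and the conditions reduce to

$$|\dot p_y|\le|a|,\qquad p_y(1)=0,\qquad\sum_ib_ip_y(s_i)=-\gamma.\tag{17}$$

We also need an observation about containers. Let $T$ be a tangent map, and suppose that $(p|T(\cdot))-(q|\cdot)$ has an extremum at zero. Then $q\in\Gamma^Tp$ for every container $\Gamma$. Indeed, $C^1$ functions converging uniformly to this function on a ball have points at which their gradients tend to zero.

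**Example 1.** Take $m=3$, $(a_i)=(1,-1)$, $(b_i)=(1,1,-2)$ and $\gamma=2$. Let $p_y$ equal $-1$ up to the end of $W_2$, increase linearly to zero across the second gap, and vanish afterwards. It satisfies (17). Thus $x_*$ passes both the Euler–Lagrange test and Clarke's test.

The same $p$ satisfies (5) for *every* multiplicative family of containers. On an interval where $a$ is constant this follows from the observation above, and multiplicativity gives it on all other intervals.

However, $\Phi_{s_3,s_1}$ is the identity. The flow relation on $[s_1,s_3]$ gives $p_y(s_1)=p_y(s_3)=0$. Then (17) requires both $p_y(s_2)=-2$ and $|p_y(s_2)|\le1$. Theorems 1 and 2 therefore reject $x_*$.

This conclusion cannot be reached by forbidding variations on $W_2$ in order to leave the flow uncut. With $u=0$ on $W_2$, the constraints force zero cost, and $x_*$ becomes optimal.

**Example 2.** Case (i) of Theorem 1 applies to flows that have no multiplicative family of containers at all. Take infinitely many disjoint intervals $I_j$, of lengths $\ell_j$. Let $\dot y=0$, and let

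$$\dot w=\pm2\ell_j^{-1}\min(|y|,\ell_j)$$

with opposite signs on the two halves of $I_j$, and $\dot w=0$ elsewhere. This is a bounded Carathéodory field. A complete interval $I_j$ contributes nothing to the flow, so every $\Phi_{t,s}$ is $3$-Lipschitz.

On each half of $I_j$, the tangent map at zero is $(y,w)\mapsto(y,w\pm|y|)$. By the observation above, a multiplicative family would satisfy $(2j,1)\in\Gamma_{1,0}^T(0,1)$ for every $j$. This is impossible, since $\Gamma_{1,0}$ is compact.

**Theorem 3.** *Suppose that $\mathcal I$ contains two crossing intervals. Then there is a problem satisfying all the assumptions of Theorem 2 for which no pair $(\lambda,p)$ satisfies (a)–(d) and the flow relation on $\mathcal I$. The same is true with (4) in place of (d).*

*In this problem $F$ is convex-valued, $l$ is linear, $S$ is a subspace and $x_*$ is a global minimum. The flow over each of the two intervals is the identity.*

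**Proof.** Write the intervals as $[s_1,s_3]$ and $[s_2,s_4]$, with $s_1<s_2<s_3<s_4$. In (16) take

$$m=4,\qquad(a_i)=(1,-1,1),\qquad(b_i)=(1,-1,-1,1),\qquad\gamma=1.$$

For an admissible trajectory, let $\alpha$ be the common value of the $z_i(1)$. On the three gaps, $y$ equals $\alpha$, $0$ and $-\alpha$. The cost is therefore $2|\alpha|-\alpha\ge0$, and $x_*$ is a global minimum.

Since $a_1+a_2=a_2+a_3=0$, both $\Phi_{s_3,s_1}$ and $\Phi_{s_4,s_2}$ are the identity. The flow relations give $p_y(s_1)=p_y(s_3)$ and $p_y(s_2)=p_y(s_4)$. Hence $\sum b_ip_y(s_i)=0$, whereas (17) requires this sum to be $-1$. ∎

In this example, imposing (3) on all intervals already implies (4). So a maximum principle with the flow relation on all intervals is false even if no adjoint differential inclusion is requested.

## 7 Discussion and open problems

Theorems 2 and 3 determine which flow relations can always be added to the Euler–Lagrange conditions (a)–(d): a family of intervals works for all problems covered by Theorem 2 if and only if it is non-crossing. The sets $\Lambda_{t,s}$ are given by a formula, so once the flow is chosen there is no generalized differential to search for.

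The unification is not complete. In particular, (b) uses a Boltyanskii cone and a convex subdifferential of the cost, whereas [5, 10] use limiting objects and allow any closed $S$. Some concession of this kind is to be expected. Using an example of Bressan [1], Sussmann [20] showed that his principle for non-Lipschitz reference fields can fail with Clarke's normal cone, and hence with the limiting cone.

**Problem 1.** *For which closed sets $S$ does Theorem 2 hold with $N(S,e_*)$ in place of $K^\circ$?*

We also require a single-valued flow. A control system has a natural candidate, the flow of the optimal control. For a general inclusion one has to be chosen.

**Problem 2.** *Is there a version of Theorem 1 for set-valued flows, with a coderivative in place of $\Lambda_{t,s}^T$?*

Finally, the generalized differential quotients of [18] need not be containers, and Theorem 1 does not cover them.

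**Problem 3.** *Does case (ii) of Theorem 1 remain true for multiplicative families of generalized differential quotients?*
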